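\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\lamL}{\lambda_{\mathrm L}}
\newcommand{\bL}{\hat{\beta}_{\mathrm L}}

\title{A Conditional Mean Proof of the Prediction Improvement Bound\\ for Generalized Ridge Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the localized expectation bound of \citet{liu2026generalized} for quadratic corrections of the Lasso. Once the selected signed model is known, the noise term in the prediction improvement is linear, so its expectation depends only on the conditional mean of the noise. Jensen's inequality bounds this mean in terms of the probability of the model, and concavity sums the resulting bounds. The proof needs no maximal inequality, tail estimate, or union bound. It gives the full result under the original assumptions, with the explicit constant \(4\). For the localized term the constant is \(2\sqrt2\), which is best possible.
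\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Lasso \citep{tibshirani1996} shrinks the coefficients that it selects, and a second fit on the selected variables can undo part of this shrinkage. \citet{liu2026generalized} studies the refits \(\hat\beta_A=\bL+\hat\delta_A\) in which the correction is supported on the equicorrelation set \(E\) and is penalized by \(\|A\delta_E\|_2^2/2\). Least squares refitting and the isotropic Lasso--Ridge correction are two examples. The benefit of refitting is measured by
\begin{align*}
\Delta(\bL,\hat\beta_A)\coloneqq\frac1n\|X\bL-X\beta_0\|_2^2-\frac1n\|X\hat\beta_A-X\beta_0\|_2^2,
\end{align*}
which equals a nonnegative gain minus a noise term \(\langle a_{E,s},\varepsilon\rangle\). The vector \(a_{E,s}\) depends on the selected set \(E\) and its signs \(s\), so the noise term need not have mean zero.

The main result of that paper, Proposition~6.2, bounds this mean by a universal multiple of \(\mathcal L_n(r)+\mathcal N_n(r)\). The two terms account for models within distance \(r\) of a reference support and for models farther away. In the original proof, the noise term on each class is replaced by a maximum of dependent linear forms, and the tail of that maximum is integrated over a rare event.

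We condition on the selected model instead. If a model is selected with probability \(\pi\), then the conditional mean of \(\varepsilon\) has Euclidean norm at most \(\sigma\sqrt{2\log(1/\pi)}\). This classical fact is proved below in one display, and it is the only probabilistic estimate we need. It yields a bound with one summand per model and no localization radius, from which Liu's bound follows by grouping the summands. Treating selection bias one outcome at a time is an idea of \citet{russo2020}; Section~\ref{subsec:earlier} details what we take from their work and from others.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:gain} separates the gain from the noise term. Section~\ref{sec:noise} states and proves the expectation bound. Appendix~\ref{app:example} contains an example on sharpness, which the proof does not use.

\section{Setup and Notation}
\label{sec:setup}

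Let \(y=X\beta_0+\varepsilon\), where \(X\in\mathbb R^{n\times p}\) and \(\beta_0\in\mathbb R^p\) are deterministic. Put \([p]\coloneqq\{1,\ldots,p\}\) and \(m_n\coloneqq\min\{n,p\}\). A subscript \(F\subseteq[p]\) selects columns or coordinates, a subscript \(-F\) selects the remaining ones, and \(\Sigma_{n,F}\coloneqq X_F^\top X_F/n\). We write \(\|\cdot\|_2\) for the Euclidean and operator norms and \(\triangle\) for symmetric difference.

\begin{definition}[Lasso and selected signed model]
For a deterministic \(\lamL>0\), let \(\bL\) minimize \(\|y-X\beta\|_2^2/(2n)+\lamL\|\beta\|_1\). Its equicorrelation set and signs are
\begin{align*}
E\coloneqq\bigl\{j\in[p]:|X_j^\top(y-X\bL)|=n\lamL\bigr\},
\qquad
s\coloneqq\operatorname{sign}\bigl(X_E^\top(y-X\bL)\bigr).
\end{align*}
\end{definition}

By this definition,
\begin{align}
\frac1nX_E^\top(y-X\bL)=\lamL s.
\label{eq:kkt}
\end{align}

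\begin{assumption}[General position]
\label{ass:general-position}
For each \(k<m_n\), any \(k+2\) distinct columns of \(X\), taken with arbitrary signs, lie in no common affine subspace of dimension \(k\).
\end{assumption}

This is a standing assumption. By \citet{tibshirani2013}, it implies that for every \(y\) the Lasso solution is unique and \(X_E\) has full column rank. We use it only to know that \(|E|\leq m_n\) and that \(\Sigma_{n,E}\succ0\) when \(E\neq\varnothing\).

\section{The Refitted Estimator and Its Gain Term}
\label{sec:gain}

The results of this section are from \citet[Sections~3 and~5]{liu2026generalized}. We include short derivations to show where the noise term comes from.

\begin{definition}[Generalized Lasso--Ridge estimator]
Given a matrix \(A\) with \(|E|\) columns, set \(\hat\beta_A\coloneqq\bL+\hat\delta_A\), where \(\hat\delta_A\) minimizes
\begin{align*}
\frac1{2n}\|y-X\bL-X\delta\|_2^2+\frac12\|A\delta_E\|_2^2
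\qquad\text{subject to }\delta_{-E}=0.
\end{align*}
\end{definition}

The normal equations and \eqref{eq:kkt} give
\begin{align}
\hat\delta_{A,E}=\lamL(\Sigma_{n,E}+A^\top A)^{-1}s.
\label{eq:closed-form}
\end{align}
Expanding the square gives \(n\Delta=2\langle X\hat\delta_A,X\beta_0-X\bL\rangle-\|X\hat\delta_A\|_2^2\). Since \(X\beta_0-X\bL=(y-X\bL)-\varepsilon\), a second use of \eqref{eq:kkt} shows that
\begin{align}
\Delta(\bL,\hat\beta_A)&=H_{E,s}(A)-\frac2n\langle X_E\hat\delta_{A,E},\varepsilon\rangle,
\label{eq:decomposition}\\
H_{E,s}(A)&\coloneqq2\lamL\langle\hat\delta_{A,E},s\rangle-\hat\delta_{A,E}^\top\Sigma_{n,E}\hat\delta_{A,E}.\notag
\end{align}
Every term is zero when \(E=\varnothing\).

\begin{proposition}[Lower bound for the gain]
\label{prop:gain}
Let \(E\neq\varnothing\), and take any \(\tau\geq0\) with \(A^\top A\preceq\tau\Sigma_{n,E}\). Then
\begin{align*}
H_{E,s}(A)\geq\frac{1+2\tau}{(1+\tau)^2}\,\frac{\lamL^2|E|}{\|\Sigma_{n,E}\|_2}>0.
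\end{align*}
\end{proposition}

\begin{proof}
Write \(\Sigma=\Sigma_{n,E}\), \(v=\lamL\Sigma^{-1/2}s\), and \(W=\Sigma^{1/2}(\Sigma+A^\top A)^{-1}\Sigma^{1/2}\). Then \(\Sigma^{1/2}\hat\delta_{A,E}=Wv\) and \((1+\tau)^{-1}I\preceq W\preceq I\). Hence
\begin{align*}
H_{E,s}(A)=\|v\|_2^2-\|(I-W)v\|_2^2\geq\Bigl(1-\frac{\tau^2}{(1+\tau)^2}\Bigr)\|v\|_2^2,
\end{align*}
and \(\|v\|_2^2\geq\lamL^2|E|/\|\Sigma\|_2\).
\end{proof}

\section{Conditional Mean Control of the Noise Term}
\label{sec:noise}

We now turn to the last term of \eqref{eq:decomposition}. The first two subsections recall the setting of \citet[Section~6]{liu2026generalized}, with no added hypotheses.

\subsection{Signed models and correction vectors}

A signed model is a pair \(t=(F,z)\) with \(F\subseteq[p]\) and \(z\in\{-1,1\}^{|F|}\). Let \(\mathcal C_n\) be the set of values taken by \((E,s)\) as \(y\) ranges over \(\mathbb R^n\). Fix a reference model \((S_0,z_0)\), which need not belong to \(\mathcal C_n\), and put \(s_0\coloneqq|S_0|\).

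Fix a deterministic matrix \(A_F\) with \(|F|\) columns for each support \(F\) occurring in \(\mathcal C_n\) and for \(F=S_0\). The refit uses \(A=A_E\). The matrix \(C_F\coloneqq\Sigma_{n,F}+A_F^\top A_F\) is invertible for supports occurring in \(\mathcal C_n\), and it is assumed invertible for \(F=S_0\). For these supports define
\begin{align*}
a_{F,z}\coloneqq\frac{2\lamL}{n}X_FC_F^{-1}z,
\qquad
\Gamma_F\coloneqq\|C_F^{-1}\Sigma_{n,F}C_F^{-1}\|_2,
\end{align*}
both being zero when \(F=\varnothing\). Write \(a_0\coloneqq a_{S_0,z_0}\) and \(\Gamma_0\coloneqq\Gamma_{S_0}\). By \eqref{eq:closed-form}, the noise term equals \(\langle a_{E,s},\varepsilon\rangle\). Directly from the definitions,
\begin{align}
\|a_{F,z}\|_2^2=\frac{4\lamL^2}{n}z^\top C_F^{-1}\Sigma_{n,F}C_F^{-1}z\leq\frac{4\lamL^2}{n}|F|\,\Gamma_F.
\label{eq:norm}
\end{align}

\subsection{Localization quantities}

Let \(\mathcal R_n\subseteq\{0,\ldots,p\}\) be a nonempty deterministic set of radii. For \(r\in\mathcal R_n\), let \(\delta_n(r)\in[0,1]\) be any upper bound for \(\mathbb P(|E\triangle S_0|>r)\), and put
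\begin{align*}
q_n(r)&\coloneqq\mathbb P\bigl((E,s)\neq(S_0,z_0),\ |E\triangle S_0|\leq r\bigr),
&k_n(r)&\coloneqq\min\{m_n,s_0+r\},\\
\Gamma_n(r)&\coloneqq\max\{\Gamma_F:(F,z)\in\mathcal C_n,\ |F\triangle S_0|\leq r\},
&\overline\Gamma_n&\coloneqq\max_{(F,z)\in\mathcal C_n}\Gamma_F,
\end{align*}
with \(\max\varnothing=0\). Set \(\psi_p(0)\coloneqq0\) and \(\psi_p(j)\coloneqq j\log(ep/j)\) for \(1\leq j\leq p\). The localized and nonlocalized remainders are
\begin{align*}
\mathcal L_n(r)&\coloneqq\frac{\sigma\lamL}{\sqrt n}\Bigl(\sqrt{k_n(r)\Gamma_n(r)}+\sqrt{s_0\Gamma_0}\Bigr)\,q_n(r)\sqrt{k_n(r)+\psi_p(r)+\log\frac1{q_n(r)}},\\
\mathcal N_n(r)&\coloneqq\frac{\sigma\lamL}{\sqrt n}\Bigl(\sqrt{m_n\overline\Gamma_n}+\sqrt{s_0\Gamma_0}\Bigr)\,\delta_n(r)\sqrt{\psi_p(m_n)+\log\frac1{\delta_n(r)}}.
\end{align*}
They are read as zero when \(q_n(r)=0\) or \(\delta_n(r)=0\), respectively. Here \(\sigma\) is the noise level in the following assumption.

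\begin{assumption}[Sub-Gaussian noise]
\label{ass:noise}
We have \(\mathbb E\varepsilon=0\), and \(\mathbb Ee^{\langle u,\varepsilon\rangle}\leq e^{\sigma^2\|u\|_2^2/2}\) for all \(u\in\mathbb R^n\).
\end{assumption}

We take \(\sigma>0\), since otherwise \(\varepsilon=0\) almost surely and there is nothing to prove.

\subsection{Expectation bound}

Let \(\pi_t\coloneqq\mathbb P((E,s)=t)\). In this subsection, sums and classes of models include only those \(t\in\mathcal C_n\) with \(\pi_t>0\).

\begin{proposition}[Localized expectation bound with explicit constants]
\label{prop:main}
In the setting above, under Assumptions~\ref{ass:general-position} and~\ref{ass:noise},
\begin{align}
\left|\mathbb E\left[\frac2n\langle X_E\hat\delta_{A,E},\varepsilon\rangle\right]\right|
&\leq\sigma\sum_t\|a_t-a_0\|_2\,\pi_t\sqrt{2\log(1/\pi_t)}
\label{eq:modelwise}\\
&\leq\inf_{r\in\mathcal R_n}\bigl\{2\sqrt2\,\mathcal L_n(r)+4\,\mathcal N_n(r)\bigr\}.
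\label{eq:localized}
\end{align}
In particular, Proposition~6.2 of \citet{liu2026generalized} holds with universal constant \(4\).
\end{proposition}

\begin{proof}
\emph{Step 1: One model at a time.}
Let \(\mu_t\coloneqq\mathbb E[\varepsilon\mid(E,s)=t]\), a deterministic vector. Since \(\mathbb E\varepsilon=0\),
\begin{align}
\mathbb E\langle a_{E,s},\varepsilon\rangle=\mathbb E\langle a_{E,s}-a_0,\varepsilon\rangle=\sum_t\pi_t\langle a_t-a_0,\mu_t\rangle.
\label{eq:identity}
\end{align}
Jensen's inequality conditional on \((E,s)=t\), followed by Assumption~\ref{ass:noise} with \(u=\mu_t/\sigma^2\), gives
\begin{align}
\pi_t\,e^{\|\mu_t\|_2^2/\sigma^2}
\leq\mathbb E\bigl[e^{\langle\mu_t,\varepsilon\rangle/\sigma^2}\mathbf 1_{\{(E,s)=t\}}\bigr]
\leq e^{\|\mu_t\|_2^2/(2\sigma^2)}.
\label{eq:mean}
\end{align}
Thus \(\|\mu_t\|_2\leq\sigma\sqrt{2\log(1/\pi_t)}\). Applying Cauchy--Schwarz to each inner product in \eqref{eq:identity} proves \eqref{eq:modelwise}.

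\medskip\noindent\emph{Step 2: Grouping the summands.}
If a class \(\mathcal A\) of models has total probability \(\alpha>0\), then concavity of \(x\mapsto\sqrt{\log x}\) on \([1,\infty)\), with weights \(\pi_t/\alpha\), gives
\begin{align}
\sum_{t\in\mathcal A}\pi_t\sqrt{\log(1/\pi_t)}\leq\alpha\sqrt{\log|\mathcal A|+\log(1/\alpha)}.
\label{eq:concavity}
\end{align}
To bound \(|\mathcal A|\), recall that a support \(F\) carries \(2^{|F|}\) sign vectors and that, for any \(S\subseteq[p]\), at most \(e^{\psi_p(j)}\) supports satisfy \(|F\triangle S|\leq j\). The latter is clear for \(j=0\). For \(1\leq j\leq p\), their number is at most
\begin{align*}
\sum_{F\subseteq[p]}(j/p)^{|F\triangle S|-j}=(p/j)^j(1+j/p)^p\leq(ep/j)^j.
\end{align*}
Now fix \(r\in\mathcal R_n\). The reference model contributes zero to \eqref{eq:modelwise}. The other models form two classes, either of which may be omitted if empty. On each we use \eqref{eq:concavity}, and we bound \(\|a_t-a_0\|_2\leq\|a_t\|_2+\|a_0\|_2\) by \eqref{eq:norm}.

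The class with \(|F\triangle S_0|\leq r\) satisfies
\begin{align*}
|F|\leq k_n(r),\qquad\Gamma_F\leq\Gamma_n(r),\qquad\alpha=q_n(r),\qquad\log|\mathcal A|\leq k_n(r)+\psi_p(r),
\end{align*}
so it contributes at most \(2\sqrt2\,\mathcal L_n(r)\).

The class with \(|F\triangle S_0|>r\), counted with \(S=\varnothing\) and \(j=m_n\), satisfies
\begin{align*}
|F|\leq m_n,\qquad\Gamma_F\leq\overline\Gamma_n,\qquad\alpha\leq\delta_n(r),\qquad\log|\mathcal A|\leq m_n+\psi_p(m_n)\leq2\psi_p(m_n).
\end{align*}
Here \eqref{eq:concavity} is at most \(\sqrt2\,\alpha\sqrt{\psi_p(m_n)+\log(1/\alpha)}\). This expression increases with \(\alpha\in(0,1]\) because \(\psi_p(m_n)\geq1\), so the class contributes at most \(4\,\mathcal N_n(r)\). Adding the two contributions proves \eqref{eq:localized}.
\end{proof}

\paragraph{Consequence for expected prediction improvement.}
Taking expectations in \eqref{eq:decomposition} now gives
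\begin{align*}
\mathbb E\Delta(\bL,\hat\beta_A)\geq\mathbb E[H_{E,s}(A)]-\inf_{r\in\mathcal R_n}\bigl\{2\sqrt2\,\mathcal L_n(r)+4\,\mathcal N_n(r)\bigr\}.
\end{align*}
Together with Proposition~\ref{prop:gain}, this is Liu's criterion for the refit to improve on the Lasso, with all constants specified.

\begin{remark}[Sharpness]
\label{rem:sharpness}
Neither the factor \(\sqrt2\) in \eqref{eq:modelwise} nor the factor \(2\sqrt2\) in \eqref{eq:localized} can be lowered. Moreover, the bound \eqref{eq:modelwise} can be smaller than \eqref{eq:localized} by a factor of at least \(\sqrt n\). Appendix~\ref{app:example} verifies these statements in a single example. We make no claim that the factor \(4\) is optimal.
\end{remark}

\subsection{Relation to earlier arguments}
\label{subsec:earlier}

The localized bound is due to \citet{liu2026generalized}. From its proof we keep the centering at \(a_0\), the estimate \eqref{eq:norm}, and the two classes with their standard counts. The probabilistic part is different. Liu derives a Gaussian type tail for each form \(\langle a_t-a_0,\varepsilon\rangle\) and dominates the selected form by the maximum over a class. Lemma~B.2 there then controls the maximum on a rare event, using a union bound, an integral of tail probabilities, a truncation level, and an estimate for the Gaussian tail integral. The identity \eqref{eq:identity} makes the maximum unnecessary, and \eqref{eq:mean} and \eqref{eq:concavity} take the place of this whole chain. The radius \(r\) enters only in the deterministic Step~2. For the isotropic penalty, the main expectation bound of \citet{liu2026suboptimality} also passes through a maximum, namely \(\|X_E^\top\varepsilon/n\|_\infty\).

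The tools in Step~1 are known. For uniform random signs, the bound on \(\|\mu_t\|_2\) is the level-1 inequality, also called Chang's inequality; see \citet{talagrand1996} and \citet{impagliazzo2014}. Applying Jensen's inequality to an exponential moment conditional on an event is a standard device. \citet[Chapter~2]{massart2007} uses it for maxima, and that route would shorten the proof of Liu's Lemma~B.2. We apply it to the noise vector itself, which removes the lemma and lets each model keep its own scale \(\|a_t-a_0\|_2\). Conditioning on the Lasso support and signs is familiar from selective inference \citep{lee2016}, although we need no description of the conditioning event.

The closest general argument is that of \citet{russo2020}. They bound the bias of a selected sub-Gaussian statistic by conditioning on the selected index, and they express the result through mutual information, which is at most the entropy of that index. Inequality \eqref{eq:modelwise} is an elementary version of their approach. A further application of Cauchy--Schwarz would turn it into the entropy bound
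\begin{align*}
\sigma\Bigl(2\,\mathbb E\|a_{E,s}-a_0\|_2^2\,\sum_t\pi_t\log(1/\pi_t)\Bigr)^{1/2}.
\end{align*}
This product mixes the amplification of distant models with the entropy of nearby ones. Keeping the sum in \eqref{eq:modelwise} avoids such cross terms and produces \(\mathcal L_n(r)\) and \(\mathcal N_n(r)\) separately.

\section{Conclusion}

The expected noise term of a generalized ridge refit is a weighted sum of inner products with conditional means of the noise. The length of each conditional mean is controlled by the probability of its model. Summing these estimates proves the localized expectation bound with explicit constants, and the sum itself is a finer bound that requires no choice of radius.

\appendix

\section{An Example for the Sharpness Statements}
\label{app:example}

Take \(p=n\), \(X=\sqrt n\,I_n\), and \(A_F=0\), so that \(\Gamma_F=1\) for nonempty \(F\). Let
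\begin{align*}
\beta_0=(2\lamL,\ldots,2\lamL,0)^\top,\qquad\varepsilon=(0,\ldots,0,\sigma g)^\top,
\end{align*}
where \(g\) is standard normal with density \(\varphi\), and let \((S_0,z_0)\) be the signed support of \(\beta_0\). Both assumptions hold. Put \(x\coloneqq\sqrt n\,\lamL/\sigma\) and \(\rho\coloneqq\mathbb P(g\geq x)\).

The Lasso soft thresholds \(y/\sqrt n\) at level \(\lamL\). It therefore selects the reference model when \(|g|<x\), and otherwise adds the last coordinate with the sign of \(g\). In the latter case \(a_{E,s}-a_0\) is \(2\lamL\operatorname{sign}(g)/\sqrt n\) times the last coordinate vector. The two sides of \eqref{eq:modelwise} are thus
\begin{align*}
\frac{4\sigma\lamL}{\sqrt n}\,\varphi(x)
\qquad\text{and}\qquad
B\coloneqq\frac{4\sigma\lamL}{\sqrt n}\,\rho\sqrt{2\log(1/\rho)}.
\end{align*}
As \(x\to\infty\), we have \(\rho\sim\varphi(x)/x\), so their ratio tends to one. Hence the constant in \eqref{eq:modelwise} is optimal.

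For \(n=1\), take \(\mathcal R_1=\{1\}\) and \(\delta_1(1)=0\). Then \(\mathcal N_1(1)=0\) and
\begin{align*}
\mathcal L_1(1)=2\sigma\lamL\,\rho\sqrt{2+\log\frac1{2\rho}}\sim\frac{B}{2\sqrt2}\qquad(x\to\infty).
\end{align*}
Hence the factor \(2\sqrt2\) in \eqref{eq:localized} is optimal too.

Finally, let \(n\) and \(x\) be arbitrary. If \(r\geq1\), then \(k_n(r)=n\) and \(q_n(r)=2\rho\). If \(r=0\), then \(\delta_n(0)\geq2\rho\), while \(\psi_p(m_n)=m_n=n\). Using \(\mathcal L_n(r)\) in the first case and \(\mathcal N_n(0)\) in the second, we obtain
\begin{align*}
2\sqrt2\,\mathcal L_n(r)+4\,\mathcal N_n(r)\geq4\sqrt2\,\sigma\lamL\,\rho\sqrt{n+\log\frac1{2\rho}}\geq\sqrt n\,B
\end{align*}
for every radius \(r\). This completes the verification of Remark~\ref{rem:sharpness}.

\begin{thebibliography}{9}

\bibitem[Impagliazzo et~al.(2014)]{impagliazzo2014}
R.~Impagliazzo, C.~Moore, and A.~Russell.
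An entropic proof of Chang's inequality.
\emph{SIAM Journal on Discrete Mathematics}, 28(1):173--176, 2014.

\bibitem[Lee et~al.(2016)]{lee2016}
J.~D. Lee, D.~L. Sun, Y.~Sun, and J.~E. Taylor.
Exact post-selection inference, with application to the lasso.
\emph{Annals of Statistics}, 44(3):907--927, 2016.

\bibitem[Liu(2026a)]{liu2026generalized}
G.~Liu.
Generalized ridge refitting for the Lasso and prediction improvement bounds.
arXiv:2609.10933, 2026a.

\bibitem[Liu(2026b)]{liu2026suboptimality}
G.~Liu.
Prediction suboptimality of the Lasso in sparse linear regression.
arXiv:2601.10100, 2026b.

\bibitem[Massart(2007)]{massart2007}
P.~Massart.
\emph{Concentration Inequalities and Model Selection}.
Lecture Notes in Mathematics 1896. Springer, 2007.

\bibitem[Russo and Zou(2020)]{russo2020}
D.~Russo and J.~Zou.
How much does your data exploration overfit? Controlling bias via information usage.
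\emph{IEEE Transactions on Information Theory}, 66(1):302--323, 2020. arXiv:1511.05219.

\bibitem[Talagrand(1996)]{talagrand1996}
M.~Talagrand.
How much are increasing sets positively correlated?
\emph{Combinatorica}, 16(2):243--258, 1996.

\bibitem[Tibshirani(1996)]{tibshirani1996}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58(1):267--288, 1996.

\bibitem[Tibshirani(2013)]{tibshirani2013}
R.~J. Tibshirani.
The lasso problem and uniqueness.
\emph{Electronic Journal of Statistics}, 7:1456--1490, 2013.

\end{thebibliography}

\end{document}
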